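\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4}

\newtheorem{ntn}{Notation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Geps}{\mathcal{G}_{\varepsilon}}
\newcommand{\reps}{r^*_{\varepsilon}}
\newcommand{\Peps}{(Rec($\varepsilon$))}

\begin{document}

\title{Scenario reduction for convex multi-stage recoverable robustness: the trade-off between horizon and accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recovery radius of an uncertain optimization problem is the smallest bound on the cost of a single recovery under which every scenario can be served with a prescribed quality. For convex problems in $\R^n$ with one recovery step and a norm as recovery cost, $n+1$ scenarios determine this radius. On a finite scenario tree with $T$ recovery steps, the same reasoning needs $(n+1)^T$ scenarios.

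We study how much can be saved if the radius is only required up to a constant factor $\gamma$. For every integer $j\ge1$ and every norm, $(n+1)^{O(T^{1/j})}$ scenarios suffice if $\gamma>2j-1$. For the Euclidean norm they suffice if $\gamma>\sqrt j$.

In all dimensions above a bound depending only on $\gamma$ and $j$, the exponent $1/j$ cannot be lowered if $\gamma<2j+1$ for the maximum and the Manhattan norm, and if $\gamma<\sqrt{j+1}$ for the Euclidean norm. Hence the exponent jumps exactly at the odd integers and at the square roots of integers, respectively.

For linear problems with block norms whose scenarios are the paths of a layered graph, we also obtain a $(3+\delta)$-approximation in time exponential in $\sqrt T$ and an $O(\log T)$-approximation in quasi-polynomial time. Neither violates a constraint or the quality bound.
\end{abstract}

\section{Introduction}

Plans are usually made before their data are known, and robust optimization \cite{RObook} protects them against all scenarios of an uncertainty set. In recoverable robustness \cite{LLMS09}, a plan may be repaired at limited cost once the scenario is observed. Since disturbances tend to arrive one after another, a repaired plan must itself remain repairable. This leads to multi-stage recoverable robustness \cite{CDSS12}.

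Carrizosa, Goerigk and Sch\"obel \cite{CGS} treat the quality of the recovered solution and the recovery costs as two objectives. They show that, for fixed quality, minimizing the recovery costs is a center location problem whose facilities are sets. One of their main questions is how far the uncertainty set can be reduced. For convex problems in $\R^n$ with a single recovery, they prove that $n+1$ scenarios determine the optimal radius.

The question is more pressing with $T$ recoveries, because a scenario tree typically grows exponentially with $T$. Applying the argument of \cite{CGS} at every node leaves $(n+1)^T$ scenarios. It is natural to ask whether this growth can be avoided by accepting an approximation whose factor depends on neither $n$ nor $T$.

\smallskip
\textit{Our contributions.}
We answer this question for convex problems on finite scenario trees, where the recovery costs are given by a norm and the most expensive single recovery is minimized. Let $K$ be the number of scenarios needed in the worst case to determine the optimal radius up to a factor $\gamma$, and let $j\geq 1$ be an integer. The following holds once $n$ and $T$ exceed bounds depending only on $\gamma$ (Theorems~\ref{th-upper}, \ref{th-euclid} and~\ref{th-lower}).
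\begin{itemize}
\item For the maximum norm and $2j-1<\gamma<2j+1$, we have $K=n^{\Theta(T^{1/j})}$, with constants depending only on $\gamma$. The upper bound holds for every norm.
\item For fixed $n$, we have $\log K=\Theta(T^{1/j})$ for the Manhattan norm if $2j-1<\gamma<2j+1$, and for the Euclidean norm if $\sqrt j<\gamma<\sqrt{j+1}$.
\end{itemize}
Thus exponential growth in $T$ persists up to the factor $3$, or $\sqrt2$ in the Euclidean case, and ends there. At the other end of the trade-off, $(n+1)^k$ scenarios give a factor $O(kT^{1/k})$. For the maximum norm, fixed $k$ and large $n$, this is optimal up to a constant (Theorem~\ref{th-poly}). The upper bounds are constructive and lead to approximation algorithms when the scenarios are the paths of a layered graph (Theorem~\ref{th-alg}).

\smallskip
\textit{Overview.}
Section~\ref{sec-model} presents the model and related work. The upper bounds are proved in Section~\ref{sec-upper} and the lower bounds in Section~\ref{sec-lower}. Section~\ref{sec-alg} contains the algorithms, and Section~\ref{sec-conclusion} collects the results and the cases left open.

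\section{Recoverable robustness over several stages}\label{sec-model}

\subsection{Model formulation}

A scenario is a sequence $\xi=(\xi_1,\dots,\xi_T)$ whose entry $\xi_\tau$ is revealed at stage $\tau$. Let $\cU$ be a finite set of scenarios. Their prefixes form a tree $V(\cU)$, whose root $o$ is the empty prefix. We denote the parent of a node $v$ by $v^-$. We write $w\succeq v$ if $w$ equals $v$ or descends from $v$. In this case $\rho(v,w)$ is the difference of their depths.

Every node carries an optimization problem
\[ \mbox{P($v$)}\qquad \min\{f(x,v): F(x,v)\le0,\ x\in\X\}. \]
Throughout, $\X\subseteq\R^n$ is convex, and $f(\cdot,v)$ and the components of $F(\cdot,v)$ are quasiconvex. Recovery costs are measured by a norm $\|\cdot\|$ with closed balls $B(x,r)$. A \emph{policy} assigns a solution $y(v)$ to every node, so it uses only information that has already been revealed. We consider
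\begin{align*}
\mbox{(Rec)}\qquad \min\ &\big({\bf f}(y),{\bf r}(y)\big)=\Big(\max_{v}f(y(v),v),\ \max_{v\ne o}\|y(v)-y(v^-)\|\Big)\\
\mbox{s.t. }&F(y(v),v)\le0,\quad y(v)\in\X\qquad\mbox{for all }v\in V(\cU).
\end{align*}
For $T=1$, with $y(o)\in\X$ as the only requirement at the root, this is the model of \cite{CGS}. As there, we bound the first objective by $\varepsilon$ and call the resulting problem {\Peps}. Its constraints are given by the convex sets
\[ \Geps(v)=\{x\in\X: F(x,v)\le0,\ f(x,v)\le\varepsilon\}. \]
The \emph{recovery radius} of a nonempty set $\cU'\subseteq\cU$ is
\[ \reps(\cU')=\inf\{{\bf r}(y): y \mbox{ is a policy on } V(\cU') \mbox{ with } y(v)\in\Geps(v)\mbox{ for all }v\}. \]
Clearly $\reps(\cU')\le\reps(\cU)$.

\begin{ntn}
For a norm on $\R^n$ and $\gamma\ge1$, let $K(n,T,\gamma)$ be the least $K$ such that every $T$-stage instance of {\Peps} has a subset $\cU'\subseteq\cU$ with
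\[ |\cU'|\le K\quad\mbox{and}\quad\reps(\cU)\le\gamma\,\reps(\cU'). \]
We write $K_1$, $K_2$ and $K_\infty$ for the Manhattan, Euclidean and maximum norm.
\end{ntn}

\subsection{Relation to other reduction results}

For $T=1$, the bound $K(n,1,1)\le n+1$ is a form of Helly's theorem; see \cite[Theorem~2]{CGS}. Approximate Helly theorems \cite{ABMT} and scenario reduction for uncertain objectives \cite{GK23} also concern at most one recovery step. Multi-stage robust problems have been approached by combining decision rules with sampling \cite{VKR12} and by dual dynamic programming \cite{GTW19}. Summing the recovery costs along a scenario leads to convex body chasing \cite{Sellke}, where the guarantees depend on $n$.

The closest earlier result comes from analysis. Fefferman and Shvartsman \cite{FS18} consider nonempty convex sets in an $n$-dimensional normed space, indexed by a finite metric space. They prove that if every $2^n$ of the sets have a $1$-Lipschitz selection, then all of them have a $\gamma(n)$-Lipschitz selection. On a scenario tree this gives $K(n,T,\gamma(n))\le2^n$. The horizon disappears, but the factor depends on the dimension. We ask what is possible when the factor is fixed first. Their theorem explains why our lower bounds need $n$ to be large in terms of $\gamma$.

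\section{Reduction approaches}\label{sec-upper}

\subsection{Chains of convex sets}

We first describe what can be learned from small sets of scenarios.

\begin{ntn}
A \emph{$k$-chain of speed $\lambda$} on a rooted tree consists of convex, possibly empty sets $\Gamma_0(v),\dots,\Gamma_k(v)\subseteq\R^n$ for all nodes $v$, such that
\[ \Gamma_{i+1}(v)\subseteq\Gamma_i(w)+B(0,\lambda\rho(v,w))\qquad\mbox{for all }w\succeq v,\ 0\le i<k. \]
Passing from a point of $\Gamma_{i+1}(v)$ to a point of $\Gamma_i(w)$ at distance at most $\lambda\rho(v,w)$ is called a \emph{hop}.
\end{ntn}

Taking $w=v$ shows that $\Gamma_{i+1}(v)\subseteq\Gamma_i(v)$. A hop uses up one index, however many stages it skips. Problem {\Peps} has the following chain of speed $r$:
\begin{equation}\label{canonical}
\Gamma^r_0(v)=\Geps(v),\qquad \Gamma^r_{i+1}(v)=\bigcap_{w\succeq v}\big(\Gamma^r_i(w)+B(0,r\rho(v,w))\big).
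\end{equation}
In location terms, $\Gamma^r_{i+1}(v)$ is a level set of a weighted center problem with facilities $\Gamma_i^r(w)$. These sets are one-sided versions of the balanced refinements in \cite{Sh21}, and the next lemma adapts the Helly argument of \cite{FS18}.

\begin{lemma}\label{le-helly}
Let $k\ge1$. If $\reps(\cU')<r$ whenever $|\cU'|\le(n+1)^k$, then $\Gamma^r_k(o)\ne\emptyset$.
\end{lemma}

\begin{proof}
For a nonempty set $S$ of scenarios through $v$, let $A_S(v)$ be the set of values at $v$ of the feasible policies on $V(S)$ with radius at most $r$. This set is convex. Let $A_i(v)$ be the intersection of all $A_S(v)$ with $|S|\le(n+1)^{i-1}$. We claim that $A_i(v)\subseteq\Gamma^r_i(v)$ for $i\ge1$.

If $x\in A_1(v)$ and $w\succeq v$, a policy for one scenario through $w$ gives a point of $\Geps(w)$ in $B(x,r\rho(v,w))$. This settles $i=1$.

Now let $x\in A_{i+1}(v)$ and $w\succeq v$. Consider the sets $A_S(w)\cap B(x,r\rho(v,w))$ with $|S|\le(n+1)^{i-1}$. Any $n+1$ of them involve at most $(n+1)^i$ scenarios. These scenarios have a feasible policy $y$ of radius at most $r$ with $y(v)=x$, and $y(w)$ lies in all $n+1$ sets. By Helly's theorem, $B(x,r\rho(v,w))$ meets $A_i(w)\subseteq\Gamma^r_i(w)$. The claim follows.

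By assumption, any $n+1$ of the sets defining $A_k(o)$ intersect. Helly's theorem gives $A_k(o)\ne\emptyset$.
\end{proof}

It remains to get through $T$ stages with far fewer than $T$ indices.

\begin{ntn}
A triple $(\gamma,k,T)$ is \emph{admissible} for the given norm if the following holds. For every finite rooted tree of depth at most $T$, every $k$-chain of speed $1$ on it and every $x\in\Gamma_k(o)$, there is a policy $y$ with $y(o)=x$, $y(v)\in\Gamma_0(v)$ for all $v$, and ${\bf r}(y)\le\gamma$.
\end{ntn}

By scaling, a chain of speed $\lambda>0$ then gives radius at most $\lambda\gamma$. At speed $1$ we may also require
\begin{equation}\label{near}
\|y(v)-x\|\le\rho(o,v)\qquad\mbox{for all }v,
\end{equation}
because the sets $\Gamma_i(v)\cap B(x,\rho(o,v))$ again form a chain of speed $1$.

Hopping along every edge shows that $(1,T,T)$ is admissible. Hopping directly from the root to every node shows that $(2T,1,T)$ is admissible.

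\begin{lemma}\label{le-reduce}
If $(\gamma,k,T)$ is admissible and $k\geq1$, then $K(n,T,\gamma)\le(n+1)^k$.
\end{lemma}

\begin{proof}
Choose $\cU'$ of largest radius among the sets of at most $(n+1)^k$ scenarios. For every $r>\reps(\cU')$, Lemma~\ref{le-helly} gives a point of $\Gamma_k^r(o)$. Hence $\reps(\cU)\le\gamma r$.
\end{proof}

\subsection{Arbitrary norms as recovery costs}

We use long hops to place a coarse plan at every $L$-th stage, start a short policy from each of its points, and average the most recent short policies. Such averaging is familiar from partitions of unity, as in \cite{FS18}, and from averaging fixed horizon control \cite{LLWA}. By \eqref{near}, its cost does not depend on the radius of the short policies. The losses therefore add up over a recursion and are not multiplied.

\begin{lemma}\label{le-blend}
Let $k,L,m,q$ be positive integers.
\begin{enumerate}
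\item If $(\gamma,k,(m+1)L)$ is admissible, then so is $(\gamma+2+2/m,\ k+q,\ qL)$.
\item If $(\gamma,k,2L)$ is admissible, then so is $(\gamma+2q,\ k+1,\ qL)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In part 2 put $m=1$. Let a chain and a starting point $x$ be given. Call the nodes of depth $0,L,\dots,(q-1)L$ \emph{milestones}. We choose a point $z(v)\in\Gamma_k(v)$ for every milestone, with $z(o)=x$. In part 1 we hop from each milestone to the next ones, so consecutive points have distance at most $L$. In part 2 we hop directly from the root, so $\|z(v)-x\|\le\rho(o,v)$.

For every milestone $v$, the hypothesis and \eqref{near} give a policy $y_v$ on the nodes $w\succeq v$ with $\rho(v,w)\le(m+1)L$, such that
\[ y_v(w)\in\Gamma_0(w),\qquad{\bf r}(y_v)\le\gamma,\qquad\|y_v(w)-z(v)\|\le\rho(v,w). \]
Let $w$ have depth $sL+\tau$ with $0\le s<q$ and $0\le\tau\le L$. Let $v_a$ be its ancestor of depth $aL$, and put $v_a=o$ for $a<0$. Define
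\[ y(w)=\frac1m\Big(\frac\tau L\,y_{v_s}(w)+\sum_{a=1}^{m-1}y_{v_{s-a}}(w)+\big(1-\frac\tau L\big)\,y_{v_{s-m}}(w)\Big). \]
The pairs $(s,L)$ and $(s+1,0)$ give the same value. We have $y(o)=x$, and $y(w)\in\Gamma_0(w)$ by convexity.

For $\tau\ge1$, the difference $y(w)-y(w^-)$ is a convex combination of steps of the short policies, plus the term
\[ \frac1{mL}\big(y_{v_s}(w^-)-y_{v_{s-m}}(w^-)\big). \]
In part 1, this term has norm at most $(L+mL+(m+1)L)/(mL)=2+2/m$. In part 2, both points lie in $B(x,qL)$, so its norm is at most $2q$.
\end{proof}

\begin{theorem}\label{th-upper}
For every norm on $\R^n$ and all positive integers $T,j,m,k$,
\begin{align*}
K\Big(n,\,T,\ 2j-1+\frac{2(j-1)}m\Big)&\le(n+1)^{j(m+1)\lceil T^{1/j}\rceil},\\
K\big(n,\,T,\ 4k\lceil T^{1/k}\rceil\big)&\le(n+1)^k.
\end{align*}
\end{theorem}

\begin{proof}
Let $t=\lceil T^{1/j}\rceil$ and $q=(m+1)t$. Start from $(1,q,q)$ and apply part 1 of Lemma~\ref{le-blend} with $L=t,t^2,\dots$. This shows that
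\[ \big(1+(i-1)(2+2/m),\ iq,\ (m+1)t^i\big) \]
is admissible for all $i\ge1$. Take $i=j$ and use Lemma~\ref{le-reduce}.

For the second bound, let $t=\lceil T^{1/k}\rceil$ and $q=2t$. Start from $(4t,1,2t)$ and apply part 2 with $L=t,t^2,\dots$. This shows that $(4it,i,2t^i)$ is admissible. Take $i=k$.
\end{proof}

In particular, for $T\ge2$, the radius is determined up to the factor $8\lceil\log_2T\rceil$ by $(n+1)^{\lceil\log_2T\rceil}$ scenarios.

\subsection{Euclidean recovery costs}

For the Euclidean norm, the movement towards the coarse plan can be made orthogonal to all other movement. When the coarse plan is far away, we approach it at a prescribed speed slightly above $1$ and use the short policy only in the orthogonal directions.

\begin{lemma}\label{le-euclid}
For every $\eta\in(0,1]$ there is an integer $m$, depending only on $\eta$, with the following property. If $(\gamma,k,L)$ is admissible for the Euclidean norm on $\R^n$, then so is
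\[ \big((1+\eta)^2\sqrt{\gamma^2+1},\ mk+q,\ qL\big) \]
for every positive integer $q$.
\end{lemma}

\begin{proof}
Put $\lambda=1+\eta$, $R=9/\eta$ and $\beta=\eta/(4R+4)$. Choose $m\ge3$ with $2m(1-\beta)^{m-2}\le\eta/2$. Let $p_1,\dots,p_{m-1}$ be proportional to $(1-\beta)^a$, $a=1,\dots,m-1$, with sum $1$. Put $p_0=p_m=0$.

Let an $(mk+q)$-chain of speed $1$ and a starting point $z(o)$ be given. The milestones are now the nodes of depth $0,L,\dots,qL$. Hopping from milestone to milestone gives points $z(v)\in\Gamma_{mk}(v)$, consecutive ones having distance at most $L$.

We construct $y$ in blocks of $L$ stages. At every milestone $v$ we maintain
\begin{equation}\label{inv1}
\|y(v)-z(v)\|\le2RL
\end{equation}
and a representation
\begin{equation}\label{inv2}
y(v)=\sum_{a=1}^{m-1}p_ax_a,\qquad x_a\in\Gamma_{(m-a)k}(v),\qquad\|x_a-z(v)\|\le2aL.
\end{equation}
At the root, take $x_a=z(o)$ for all $a$.

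Fix a milestone $v$ of depth less than $qL$, and put $x=y(v)$ and $x_0=z(v)$. Its block consists of the nodes $w\succeq v$ with $\tau=\rho(v,w)\le L$. For each $0\le a<m$, the sets
\[ \Phi^a_i(w)=\Gamma_{(m-1-a)k+i}(w)\cap B(x_a,\tau),\qquad 0\le i\le k, \]
form a $k$-chain of speed $1$ on the block, and $x_a\in\Phi^a_k(v)$. Define the convex sets
\[ Z_i(w)=\Big\{\sum_{a=0}^{m-1}\Big(p_a+\frac\tau L(p_{a+1}-p_a)\Big)g_a:\ g_a\in\Phi^a_i(w)\mbox{ for all }a\Big\}. \]
For points $g_a\in\Phi_i^a(w)$, the choice of the weights gives
\[ \sum_{a=0}^{m-1}(p_{a+1}-p_a)g_a=\beta\Big(g_0-\sum_{a=1}^{m-1}p_ag_a\Big)+(1-\beta)p_{m-1}(g_0-g_{m-1}). \]
By \eqref{inv1} and \eqref{inv2}, this vector has norm at most $\beta(2R+2)L+2mp_{m-1}L\le\eta L$. Changing the weights therefore costs at most $\eta$ per stage. Letting every $g_a$ hop, we see that $Z$ is a $k$-chain of speed $\lambda$. The same estimate gives $Z_i(w)\subseteq B(x,\lambda\tau)$. Also, $x\in Z_k(v)$. Let $d=\|x_0-x\|$.

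\smallskip
\emph{Case 1: $d\le RL$.} The hypothesis, applied to $Z$, extends $y$ to the block with $y(w)\in Z_0(w)$ and steps of length at most $\lambda\gamma$. At a next milestone $w$ we have $\|y(w)-z(w)\|\le\lambda L+d+L\le2RL$, which is \eqref{inv1}.

\smallskip
\emph{Case 2: $d>RL$.} Let $e=(x_0-x)/d$, and let $P$ be the orthogonal projection onto $e^\perp$. Let $C_i(w)$ be the set of all convex combinations of a point of $Z_i(w)$ and a point of $\Phi^0_i(w)$. Then $C$ is a $k$-chain of speed $\lambda$. Since $Px_0=Px$, we have $PC_i(w)\subseteq B(Px,\lambda\tau)$. Put
\[ Y_i(w)=\{u\in C_i(w):\langle e,u-x\rangle=\lambda\tau\}. \]

We claim that the sets $PY_i(w)$ form a $k$-chain of speed $\lambda^2$. Let $u\in Y_{i+1}(w)$, let $w'\succeq w$ lie in the block, and put $\rho=\rho(w,w')$. A hop in $C$ gives $\tilde u\in C_i(w')$ with $\|\tilde u-u\|\le\lambda\rho$. Its deficit in direction $e$ is
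\[ \kappa=\lambda(\tau+\rho)-\langle e,\tilde u-x\rangle\in[0,2\lambda\rho]. \]
As $C_i(w')$ is nonempty, it contains a point $g\in\Phi^0_i(w')$. Using $g\in B(x_0,L)$ and $\lambda\le2$, we get
\[ \langle e,g-\tilde u\rangle\ge(R-3)L+\kappa,\qquad\|P(g-\tilde u)\|\le3L. \]
So the segment from $\tilde u$ to $g$ contains a point $u'\in Y_i(w')$, and
\[ \|P(u'-u)\|\le\lambda\rho+\frac{3\kappa}{R-3}\le\lambda\rho\Big(1+\frac6{R-3}\Big)\le\lambda^2\rho. \]
This proves the claim.

Apply the hypothesis to this chain, starting at $Px\in PY_k(v)$, and lift every value to its unique preimage $y(w)\in Y_0(w)$. Each step of $y$ has component $\lambda$ along $e$ and an orthogonal component of length at most $\lambda^2\gamma$. Its length is thus at most $\lambda^2\sqrt{\gamma^2+1}$.

At a next milestone $w$, the component of $z(w)-y(w)$ along $e$ lies in $[0,d-\eta L]$, and the orthogonal component has length at most $3L$. Since $\eta d>9L$,
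\[ \|z(w)-y(w)\|^2\le(d-\eta L)^2+9L^2\le d^2, \]
so \eqref{inv1} holds at $w$.

\smallskip
In both cases $y(w)$ is a convex combination of points of $\Gamma_0(w)$, so it lies in $\Gamma_0(w)$. It remains to restore \eqref{inv2} at a next milestone $w$. There
\[ y(w)=(1-\alpha)\sum_{a=0}^{m-2}p_{a+1}g_a+\alpha g \]
with $g_a\in\Phi^a_0(w)$, $g\in\Phi^0_0(w)$ and $\alpha\in[0,1]$. Both $g_a$ and $g$ lie in $\Gamma_{(m-1-a)k}(w)$ and within distance $2(a+1)L$ of $z(w)$. Hence the points $x'_{a+1}=(1-\alpha)g_a+\alpha g$ satisfy \eqref{inv2} at $w$.
\end{proof}

\begin{theorem}\label{th-euclid}
Let $j\ge1$ be an integer and $\gamma>\sqrt j$. There is a constant $C$, depending only on $j$ and $\gamma$, such that for all $n$ and $T$
\[ K_2(n,T,\gamma)\le(n+1)^{CT^{1/j}}. \]
\end{theorem}

\begin{proof}
Choose $\eta\in(0,1]$ with $(1+\eta)^{2j}\sqrt j\le\gamma$, and let $t=\lceil T^{1/j}\rceil$. Start from $(1,t,t)$ and apply Lemma~\ref{le-euclid} repeatedly with $q=t$. By induction,
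\[ \big((1+\eta)^{2(i-1)}\sqrt i,\ (1+m+\dots+m^{i-1})t,\ t^i\big) \]
is admissible. Take $i=j$ and use Lemma~\ref{le-reduce}.
\end{proof}

\section{Limits of reduction}\label{sec-lower}

The instances in this section have linear constraints, $f=0$ and $\varepsilon=0$. Their horizon can be increased without changing any radius, by appending stages with no branching and no constraint other than $x\in\X$.

We write $[b]=\{1,\dots,b\}$. Let $e_1,\dots,e_b$ be the unit vectors of $\R^b$, let $H\subseteq\R^b$ be the subspace of vectors with coordinate sum zero, and let $\Pi:\R^b\to H$ subtract the mean from every coordinate.

\subsection{Constant factors}

The following instance demands movement on $j+1$ time scales. Under the full uncertainty set these movements must take place simultaneously. With few scenarios, the future is predictable enough to separate them.

\begin{example}\label{ex}
Let $j\ge1$ and $b,t\ge2$ be integers and $\delta\in(0,1)$. Put $T=t^j$ and $L_i=t^{i-1}$. For $i=1,\dots,j$, divide the stages $1,\dots,T$ into consecutive \emph{$i$-blocks} of length $L_i$. The set $\cU$ consists of all sequences with entries in $[b]^j$ whose $i$-th component is constant on each $i$-block, for every $i$. We call this constant the \emph{label} of the block.

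Solutions are vectors $x=(x_0,x_1,\dots,x_j)$ in $W=\R\times H^j$. The constraints are
\begin{align*}
x_0&\le0&&\mbox{at the root,}\\
x_0&\ge(1-\delta)T&&\mbox{at stage }T,\\
x_i(a)&\ge(1-\delta)L_i&&\mbox{at the last stage of every $i$-block with label }a.
\end{align*}
We equip $W$ with either the Euclidean norm or the block norm
\[ \|x\|_\circ=\max_{a\in[b]^j}\Big|x_0+2\sum_{i=1}^jx_i(a_i)\Big|. \]
\end{example}

\begin{lemma}\label{le-full}
In Example~\ref{ex}, $\reps(\cU)\ge(1-\delta)(2j+1)$ for $\|\cdot\|_\circ$, and $\reps(\cU)\ge(1-\delta)\sqrt{j+1}$ for the Euclidean norm.
\end{lemma}

\begin{proof}
Fix a feasible policy, and choose a scenario and a stage independently and uniformly at random. Let $\Delta\in W$ be the step made at this stage, and let $a_1,\dots,a_j$ be the current labels. The constraints on $x_0$ give $\E\Delta_0\ge1-\delta$.

The label $a$ of an $i$-block is uniform and independent of the solution held just before the block. Since $x_i\in H$, the coordinate $x_i(a)$ has expectation zero at that time. At the end of the block it is at least $(1-\delta)L_i$. Hence $\E\Delta_i(a_i)\ge1-\delta$ for every $i$. Now take expectations in
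\[ \Delta_0+2\sum_i\Delta_i(a_i)\le\|\Delta\|_\circ\quad\mbox{and}\quad\Delta_0+\sum_i\Delta_i(a_i)\le\sqrt{j+1}\,\|\Delta\|_2.\qedhere \]
\end{proof}

For a small set of scenarios, we slowly raise the coordinates of likely labels in advance. Each unexpected label discards most of the remaining scenarios, so there are few of them on any path. This is the counting argument behind heavy path decompositions \cite{ST83}.

\begin{lemma}\label{le-sparse}
In Example~\ref{ex}, let $D=\lceil8j/\delta^2\rceil$ and $2\le Q\le\delta b/(2D^3)$. If
\[ 1\le|\cU'|\le Q^{\,\delta t/(4D)-1}, \]
then $\reps(\cU')\le1+\delta$ for $\|\cdot\|_\circ$. If $Q=2$, the same holds for the Euclidean norm.
\end{lemma}

\begin{proof}
Let $N(v)$ be the number of scenarios of $\cU'$ through $v$. Put $J=D(1+\log_Q|\cU'|)$, so that $J\le\delta t/4$.

\smallskip
\emph{One time scale.} Fix $i$. The \emph{$i$-tree} consists of $o$ and the nodes of $V(\cU')$ at the first stages of the $i$-blocks, ordered by descent. Each of its nodes $v\ne o$ carries the label $a(v)$ of its block. For such $v$, let $\Lambda(v)$ be the set of labels of those $w\succeq v$ that lie fewer than $D$ steps below $v$ in the $i$-tree and have $N(w)>N(v)/Q$. At each distance there are fewer than $Q$ such nodes, so $|\Lambda(v)|\le DQ$.

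We define vectors $u_v\in[0,1]^b$, starting with $u_o=0$. If $v$ has parent $v'$ in the $i$-tree, let
\[ \tilde u_v(c)=\begin{cases}\min\{1,\ u_{v'}(c)+1/D\}&\mbox{if }c\in\Lambda(v),\\ \max\{0,\ u_{v'}(c)-1/D^2\}&\mbox{otherwise,}\end{cases} \]
and put
\[ \zeta_v=\tilde u_v-u_{v'},\qquad\sigma_v=1-\tilde u_v(a(v)),\qquad u_v=u_{v'}+\zeta_v+\sigma_ve_{a(v)}. \]
Thus $u_v(a(v))=1$. A coordinate of $u_v$ can be positive only if it belongs to $\Lambda(w)$ for one of the last $D^2$ nodes $w$ on the path to $v$. So $u_v$ has at most $D^3Q$ positive coordinates, and
\begin{equation}\label{small}
(\Pi u_v)(a(v))\ge1-\frac\delta2,\qquad\|\zeta_v\|_\infty\le\frac1D,\qquad\|\zeta_v\|_2^2\le\frac{DQ}{D^2}+\frac{D^3Q}{D^4}=\frac{2Q}D.
\end{equation}

Consider a path $o=v_0,v_1,v_2,\dots$ in the $i$-tree. If $s\ge D$ and $N(v_s)>N(v_{s-D})/Q$, then $a(v_s)$ lies in each of $\Lambda(v_{s-D+1}),\dots,\Lambda(v_s)$. Its coordinate is raised $D$ times in a row, so $\sigma_{v_s}=0$. In each residue class modulo $D$, at most $\log_Q|\cU'|$ indices $s\ge D$ satisfy $N(v_s)\le N(v_{s-D})/Q$. Hence at most $J$ nodes of the path have $\sigma_v>0$.

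\smallskip
\emph{The policy.} Start at $y(o)=0$. At any other node, let $a_i,\zeta_i,\sigma_i$ be the data of the first node of the current $i$-block. Call $i$ \emph{busy} if $\sigma_i>0$. The step $\Delta$ into this node has the components
\[ \Delta_i=\begin{cases}\Pi\zeta_i+\sigma_i\Pi e_{a_i}&\mbox{if $i$ is the smallest busy index,}\\ \Pi\zeta_i&\mbox{otherwise,}\end{cases} \]
for $i=1,\dots,j$. If no index is busy, let $\Delta_0=1$. Otherwise let $\Delta_0=-1$ for $\|\cdot\|_\circ$, and $\Delta_0=0$ for the Euclidean norm.

Without the terms $\Pi\zeta_i$, the step has $\|\cdot\|_\circ$-norm at most $1+2/b$, because the entries of $\sigma_i\Pi e_{a_i}$ lie in $[-1/b,1]$. In the Euclidean case it has norm at most $1$. By \eqref{small}, the two cases give
\[ \|\Delta\|_\circ\le1+\frac2b+\frac{4j}D\le1+\delta\qquad\mbox{and}\qquad\|\Delta\|_2\le1+\sqrt{\frac{4j}D}\le1+\delta, \]
where the second bound uses $Q=2$.

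\smallskip
\emph{Feasibility.} Along a scenario, index $i$ is busy in at most $JL_i$ stages. So some index smaller than $i$ is busy in at most $J(L_1+\dots+L_{i-1})\le2JL_i/t\le\delta L_i/2$ stages. Only in these stages is a nonzero term $\sigma_i\Pi e_{a_i}$ omitted, and each such term has maximum norm at most $1$.

Without omissions, the $i$-th component at the end of the $i$-block starting at $v$ would be $L_i\Pi u_v$. By \eqref{small}, its actual coordinate $a(v)$ is therefore at least $(1-\delta)L_i$. Finally, at most $2JT/t\le\delta T/2$ stages have any busy index. Hence $x_0\ge(1-\delta)T$ at stage $T$.
\end{proof}

\begin{theorem}\label{th-lower}
Let $j\ge1$ be an integer and $\gamma\ge1$. There are $c>0$, $n_0$ and $T_0$, depending only on $j$ and $\gamma$, such that for all $n\ge n_0$ and $T\ge T_0$:
\begin{enumerate}
\item If $\gamma<2j+1$, then $K_\infty(n,T,\gamma)\ge n^{cT^{1/j}}$ and $K_1(n,T,\gamma)\ge2^{cT^{1/j}}$.
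\item If $\gamma<\sqrt{j+1}$, then $K_2(n,T,\gamma)\ge2^{cT^{1/j}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\delta$ so small that $\gamma(1+\delta)/(1-\delta)$ is still below the respective threshold. Use Example~\ref{ex} with $t=\lfloor T^{1/j}\rfloor$, extended to $T$ stages. By Lemmas~\ref{le-full} and~\ref{le-sparse}, the factor $\gamma$ requires more than $Q^{\delta t/(4D)-1}$ scenarios. For large $T$, this exponent is at least $\delta T^{1/j}/(8D)$. It remains to realize the example in $\R^n$.

For the Euclidean norm, take $Q=2$ and $b=\lceil4D^3/\delta\rceil$. If $n\ge\dim W$, let $\X$ be an isometric copy of $W$.

For the maximum norm, take $b=\lfloor n^{1/j}\rfloor$ and $Q=\delta b/(2D^3)$. For large $n$ we have $Q\ge n^{1/(2j)}\ge2$. The $b^j\le n$ linear forms defining $\|\cdot\|_\circ$ embed $W$ isometrically into $\R^n$. Let $\X$ be the image.

For the Manhattan norm, take $Q=2$ and $b=\lceil4D^3/\delta\rceil$ again. Let $n$ be at least the number of extreme points of the unit ball of $\|\cdot\|_\circ$. Let $A:\R^n\to W$ be a linear map that sends the set of unit vectors onto the set of these points. Then $\|w\|_\circ=\min\{\|x\|_1:Ax=w\}$; see \cite{WW85}. Replace every feasible set by its preimage under $A$. Applying $A$ to a policy does not increase its radius. Conversely, a policy in $W$ lifts edge by edge to a policy of the same radius. So every subset of scenarios keeps its radius.
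\end{proof}

\subsection{Polynomially many scenarios}

For fixed $k$, the order $T^{1/k}$ in the second bound of Theorem~\ref{th-upper} cannot be improved with $o(n^{k+1})$ scenarios.

\begin{theorem}\label{th-poly}
Let $k\ge1$ be an integer and $1\le\gamma<\lfloor T^{1/k}\rfloor/(2k+2)$. Then
\[ K_\infty(n,T,\gamma)\ge\Big(\frac{\lfloor n/(k+1)\rfloor}{2k+2}\Big)^{k+1}. \]
\end{theorem}

\begin{proof}
Put $t=\lfloor T^{1/k}\rfloor$, $b=\lfloor n/(k+1)\rfloor$ and $Q=b/(2k+2)$. We may assume $Q>1$ and $T=t^k$. A scenario consists of labels $a_k,\dots,a_0\in[b]$, where $a_i$ is revealed at stage $T-t^i+1$. Let $\X=H^{k+1}$, placed in the first $(k+1)b$ coordinates of $\R^n$, with components $x_0,\dots,x_k$. The only further constraint is imposed at stage $T$:
\[ \sum_{i=0}^kt^{-i}x_i(a_i)\ge1. \]
For uniformly random labels, $\E x_i(a_i)=0$ at stage $T-t^i$. A policy of radius $r$ thus has $\E x_i(a_i)\le rt^i$ at stage $T$. Hence $\reps(\cU)\ge1/(k+1)$.

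Now let $|\cU'|<Q^{k+1}$. Given $a_k,\dots,a_{i+1}$, call a value of $a_i$ \emph{heavy} if it occurs in more than a fraction $1/Q$ of the scenarios of $\cU'$ with these earlier labels. Let $h_i\in\{0,1\}^b$ indicate the heavy values. There are fewer than $Q$ of them. Every scenario of $\cU'$ has a heavy label, since otherwise $1\le|\cU'|/Q^{k+1}$. The final solution $x_i=2t^i\Pi h_i$ is therefore feasible:
\[ \sum_it^{-i}x_i(a_i)\ge2\big(1-(k+1)Q/b\big)=1. \]
The component $x_k$ can be set at the root. For $i<k$, the vector $h_i$ is known during the last $t^{i+1}$ stages, and we move $x_i$ from $0$ to its target in equal steps. This gives $\reps(\cU')\le2/t$, so $\gamma\reps(\cU')<\reps(\cU)$.
\end{proof}

\section{Solving {\Peps} on a layered graph}\label{sec-alg}

Large scenario trees are usually given implicitly. Consider a directed graph with $M$ vertices, called \emph{states}, in layers $0,\dots,T$. Arcs join consecutive layers, layer $0$ consists of one state $s_0$, and every state lies on a path from $s_0$ to layer $T$. Let $\cU$ be the set of these paths, and let P($v$) depend only on the last state of $v$. A policy may still depend on the whole history, so the direct formulation of (Rec) has exponential size in general.

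An \emph{itinerary} is a sequence $\pi=(s_0,\dots,s_i)$ with $i\le k$ in which each state equals or is reachable from its predecessor. Let $s(\pi)=s_i$. For $i\ge1$, let $\pi^-=(s_0,\dots,s_{i-1})$, and let $\rho(\pi)$ be the difference of the layers of $s_i$ and $s_{i-1}$. There are at most $2M^k$ itineraries. Consider
\begin{align*}
\mbox{(Rec$_k$)}\qquad\min\ &(\varepsilon,r)\\
\mbox{s.t. }&F(x_\pi,s(\pi))\le0,\quad f(x_\pi,s(\pi))\le\varepsilon,\quad x_\pi\in\X&&\mbox{for all }\pi,\\
&\|x_\pi-x_{\pi^-}\|\le r\rho(\pi)&&\mbox{for all }\pi\ne(s_0).
\end{align*}

\begin{theorem}\label{th-alg}
Let the scenarios be given by a layered graph as above, and let $(\gamma,k,T)$ be admissible with $k\geq1$. Every pair of objective values attained in (Rec) is attained in (Rec$_k$). Conversely, every solution of (Rec$_k$) with values $(\varepsilon,r)$ yields a feasible policy with ${\bf f}(y)\le\varepsilon$ and ${\bf r}(y)\le\gamma r$.

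Suppose in addition that all P($v$) are linear programs, that the norm is a block norm given by the extreme points or the facets of its unit ball, and that all data are rational. Then, up to a factor polynomial in the input size, {\Peps} can be approximated
\begin{enumerate}
\item within $2j-1+\delta$ in time $M^{O(T^{1/j})}$, for fixed $j\ge1$ and $\delta>0$;
\item within $8\lceil\log_2T\rceil$ in time $M^{O(\log T)}$, for $T\ge2$;
\item within $4k\lceil T^{1/k}\rceil$ in time $M^{O(k)}$, for every $k\ge1$.
\end{enumerate}
In each case the decision at any node can be computed within the same time.
\end{theorem}

\begin{proof}
By induction on $i$, the set $\Gamma^r_i(v)$ in \eqref{canonical} depends only on the last state of $v$. A feasible policy with values $(\varepsilon,r)$ satisfies $y(v)\in\Gamma^r_i(v)$ for all $v$ and $i$, again by induction. Starting with $x_{(s_0)}=y(o)$, we obtain each $x_\pi$ from $x_{\pi^-}$ by a hop. This solves (Rec$_k$) with the same values.

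Conversely, a solution of (Rec$_k$) satisfies $x_{(s_0,\dots,s_i)}\in\Gamma^r_{k-i}(s_i)$, by downward induction on $i$. So $\Gamma^r_k(o)\ne\emptyset$, and admissibility gives the policy. If $r=0$, the constant policy $x_{(s_0)}$ is feasible.

Under the additional assumptions, the norm constraints can be linearized as in \cite[Theorem~3]{CGS}. For fixed $\varepsilon$, (Rec$_k$) is then a linear program whose size is $M^k$ times a polynomial in the input size. We use the triples from the proof of Theorem~\ref{th-upper}.

To evaluate the policy, carry out every hop in Lemma~\ref{le-blend} and in its two starting cases by appending a state to an itinerary. Condition \eqref{near} then holds by the triangle inequality. The decision at a node is a convex combination of at most $(m+1)^{j-1}$ points $x_\pi$ in case 1, and of at most $2^{k-1}$ in the other cases. The itineraries and coefficients are read off from the history of the node.
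\end{proof}

Thus one biobjective program approximates the whole Pareto front of (Rec), with no loss in the first objective.

\section{Summary and conclusion}\label{sec-conclusion}

We have determined how the number of scenarios needed for convex multi-stage recoverable robustness depends on the horizon. Table~\ref{tab} lists the bounds.

\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l|l|l}
rec.\ costs & factor $\gamma$ & sufficient & necessary & Theorems\\
\hline\hline
maximum & $2j-1<\gamma<2j+1$ & $n^{O(T^{1/j})}$ & $n^{\Omega(T^{1/j})}$ & \ref{th-upper}, \ref{th-lower}\\
Manhattan & $2j-1<\gamma<2j+1$ & $n^{O(T^{1/j})}$ & $2^{\Omega(T^{1/j})}$ & \ref{th-upper}, \ref{th-lower}\\
Euclidean & $\sqrt j<\gamma<\sqrt{j+1}$ & $n^{O(T^{1/j})}$ & $2^{\Omega(T^{1/j})}$ & \ref{th-euclid}, \ref{th-lower}\\
\hline
any norm & $4k\lceil T^{1/k}\rceil$ & $(n+1)^k$ & & \ref{th-upper}\\
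maximum & $\gamma<\lfloor T^{1/k}\rfloor/(2k+2)$ & & $\Omega(n^{k+1})$ & \ref{th-poly}\\
\hline\hline
\end{tabular}
\caption{Numbers of scenarios that determine the recovery radius up to the factor $\gamma$. In the first three rows, the constants depend only on $\gamma$, and the lower bounds need $n$ and $T$ large in terms of $\gamma$. In the last row the constant depends on $k$.}\label{tab}
\end{table}

As in the case of one recovery step, the reduced set depends on $\varepsilon$ and certifies the optimal value. An optimal policy for it need not extend to the other scenarios; policies for all scenarios come from the constructions in Sections~\ref{sec-upper} and~\ref{sec-alg}. The lower bounds concern scenario reduction and do not exclude faster algorithms of another kind.

Three questions remain open. We do not know the exponent at the thresholds themselves, such as $\gamma=3$. For the Manhattan and the Euclidean norm, our bounds on $\log K$ differ by a factor $\log n$. Finally, it would be interesting to identify the geometric property of a general norm that determines its thresholds.

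\end{document}
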